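# Unknown Thresholds and Unknown Heterogeneity in the Hyper-Rectangle Model: A Necessary and Sufficient Condition for Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hyper-rectangle model of Lee and Salanié (2018), a multi-valued treatment is a known function of several threshold-crossing events. General identification results for this model take either the thresholds or the distribution of unobserved heterogeneity as known. This paper treats the case in which neither is known, for every selection rule. Finitely many rank inequalities, computed from the coefficients of the rule, are necessary and sufficient for local variation in the instruments to identify the thresholds generically. The same inequalities are necessary and sufficient for marginal treatment effects between full rank treatments. They can hold when every instrument shifts every threshold, and they require neither large support nor a parametric copula. When they fail, a continuum of observationally equivalent models is constructed.

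## 1 Introduction

Treatments are often assigned by combining several criteria. A trainee is placed according to the results of a few tests, and an applicant receives an award that depends on how many reviewers approve. Lee and Salanié (2018) model such settings by letting treatment be an arbitrary function of the events $V_j<Q_j(Z)$, $j=1,\dots,J$, where $V$ is unobserved and $Z$ is a vector of instruments. When the thresholds $Q$ are known, they identify marginal treatment responses by differentiating the data with respect to the thresholds.

Thresholds are rarely known. With one criterion this causes no difficulty, because the threshold can be taken to be the propensity score. With several, the propensity scores mix the thresholds with the unknown distribution of $V$. Lee and Salanié solve particular examples and describe the family of rules as "too large and diverse to allow for a general result." Tian (2025) returns to general rules and organizes them by their leading terms, but assumes that either $Q$ or the distribution of $V$ is known.

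This paper gives a general result when both are unknown. For any rule, I define a finite list of *blocks* of thresholds and count the equations that the data impose on each block. The rank condition requires every block to face strictly more equations than it has thresholds.

- If the condition holds, then outside a negligible set of distributions, any open set of instrument values identifies the thresholds up to labels and monotone transformations. It also identifies the marginal treatment response associated with every leading term.
- If the condition fails, local variation in the instruments does not identify the thresholds for any smooth distribution. Generically, it does not identify marginal treatment effects either.

The marginal treatment effect framework is due to Heckman and Vytlacil (2005). For multi-valued treatments, Heckman, Urzua and Vytlacil (2008) and Mountjoy (2022) rely on instruments that shift one alternative at a time. Such instruments are often unavailable. For instance, Humphries et al. (2025) explain why the stringencies of randomly assigned judges need not have this property. Kamat, Norris and Pecenco (2026) allow general rules, unknown thresholds and discrete instruments. They compute bounds when the selection model is identified up to a finite-dimensional parameter.

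A second strand of work concerns the uniqueness of additive representations. The classical case is the theory of translation manifolds of Lie and Wirtinger (see Little, 1983). Lachapelle et al. (2023) and Brady et al. (2024) identify disjoint blocks of latent coordinates from vanishing cross derivatives, under linear independence conditions on the remaining derivatives. Their conditions are sufficient ones. Here the terms overlap arbitrarily, the rule ties the equations together, and the aim is an exact condition. The use of polynomial perturbations and a dimension count to prove genericity follows Sauer, Yorke and Casdagli (1991).

The paper makes three contributions. First, it classifies all selection rules, for any number of thresholds, outcome values and observed groups, and for any transitive pattern of exclusion restrictions. Second, it measures exactly how much outcomes reveal about thresholds. Lee and Salanié raise the use of outcomes in a footnote without pursuing it. Outcomes turn out to contribute only through treatments that lack a full rank leading term. Third, it settles familiar cases. When treatment is the number of criteria met and $J\ge3$, one instrument specific to one threshold is enough, and so are two groups that face the same thresholds. In the double hurdle and sequential models, no number of groups or outcome values can replace exclusion restrictions.

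Section 2 presents the model and the rank condition. Section 3 studies the thresholds, Section 4 the marginal treatment responses, and Section 5 policy effects. Section 6 concludes. All proofs are in the Appendix.

## 2 Hyper-Rectangle Model

### 2.1 Model Basics

The researcher observes a treatment $D\in\{1,\dots,T\}$, an outcome $Y=Y_D$, instruments $Z\in\mathbb R^J$ and a group $X\in\{1,\dots,G\}$. The case $G=1$ is the usual model. Further instruments and covariates are held fixed. The heterogeneity is $V\in[0,1]^J$ with $J\ge2$, and $\mathbf J=\{1,\dots,J\}$.

Potential outcomes take values in $\mathcal Y\subset\mathbb R$, which is a finite set or a compact interval. Integrals over $\mathcal Y$ use counting or Lebesgue measure accordingly. Set $M=|\mathcal Y|$ in the finite case and $M=J+2$ for an interval. Taking $M=1$ amounts to using the propensity scores alone.

**Assumption 1 (Conditional Independence).** For each $k$, $(Y_k,V)$ is independent of $Z$ given $X$. In each group, $Z$ has full support on a connected open set $\mathcal Z\subseteq\mathbb R^J$.

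**Assumption 2 (Continuity of Distribution).** Given $X=g$, the pair $(Y_k,V)$ has a positive continuous density $p_{kg}(y,v)$ on $\mathcal Y\times[0,1]^J$.

Let $H$ be the space of arrays $h=(h_{kg})$ of continuous functions on $\mathcal Y$ for which $\int h_{kg}\,dy$ does not depend on $k$, with the supremum norm. Then $p$ is a map from $[0,1]^J$ to $H$. For $r=0,1,\dots,\infty$, let $\mathcal P^r$ be the set of such densities that are of class $C^r$, with the $C^r$ topology. It is a Baire space. The marginal distributions of $V$ are not normalized.

### 2.2 The Determination of Treatment

**Assumption 3 (Selection Rule).** $D=d(S_1,\dots,S_J)$, where $S_j=\mathbf 1\{V_j<Q_j(Z)\}$. The known rule $d:\{0,1\}^J\to\{1,\dots,T\}$ is onto and depends on each argument.

All groups face the same thresholds, while the distribution of $(Y_k,V)$ may differ freely across groups.

**Assumption 4 (Instruments).** The map $Q:\mathcal Z\to(0,1)^J$ is $C^1$ with invertible Jacobian $\nabla Q$, and $\partial Q_j/\partial z_i=0$ for $i\notin N_j$. The known sets $N_j\subseteq\mathbf J$ satisfy $j\in N_j$, and $i\in N_j$ implies $N_i\subseteq N_j$.

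The leading case is $N_j=\mathbf J$ for all $j$, which I call having *no exclusion restrictions*. The opposite case is $N_j=\{j\}$ for all $j$. Triangular and block patterns lie in between. The set $\mathcal Z$ may be arbitrarily small.

A *structure* is a pair $(p,Q)$ satisfying these assumptions. Each treatment indicator has a unique expansion

$$
d_k(s)=\mathbf 1\{d(s)=k\}=\sum_{l\subseteq\mathbf J}c_l^k\prod_{j\in l}s_j .
$$

Write $c_l=(c_l^1,\dots,c_l^T)$, and let $C_l$ multiply the $(k,g)$ entry of an array by $c_l^k$. The densities of $(Y,D)$ given $Z=z$ in the various groups form the array $\mu_p(Q(z))$, where

$$
\mu_p(q)=\sum_{l\subseteq\mathbf J}C_lF_l(q_l),\qquad F_l(q_l)=\int\mathbf 1\{v_j<q_j\text{ for all }j\in l\}\,p(v)\,dv. \tag{2.1}
$$

Two structures are *observationally equivalent* on $\mathcal Z$ if $\mu_p\circ Q=\mu_{\tilde p}\circ\tilde Q$ there.

**Definition 1 (Identification of Thresholds).** The thresholds of $(p,Q)$ are identified on $\mathcal Z$ if, for every observationally equivalent $(\tilde p,\tilde Q)$, there is a permutation $\pi$ such that $\nabla Q_j(z)$ is proportional to $\nabla\tilde Q_{\pi(j)}(z)$ for all $j$ and $z$.

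Thus $Q_j$ is locally a strictly monotone function of $\tilde Q_{\pi(j)}$. Some such freedom is unavoidable because $V_j$ has no units. The alternative structure need not be close to the true one.

### 2.3 Pooled Leading Terms and Blocks

Following Tian (2025), a set $l$ with $c_l^k\ne0$ is a *term* of treatment $k$, and a term that is maximal under inclusion is a *leading term*. Treatment $k$ has *full rank* if $c_{\mathbf J}^k\neq0$. The distribution of $V$ is common to all treatments, so linear combinations of treatments also matter.

**Definition 2 (Pooled Leading Term).** A nonempty set $l$ is a pooled leading term if $c_l\notin\operatorname{span}\{c_{l'}:l'\supsetneq l\}$. Equivalently, it is a leading term of some combination $\sum_ka_kd_k$.

Call threshold $j$ *revealed* if $s_j$ is a function of $d(s)$.

**Definition 3 (Block).** A pair $(I,A)$ with $\emptyset\ne I\subseteq A\subseteq\mathbf J$ and $|A|\ge2$ is a block if:

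1. no threshold in $I$ is revealed;
2. $A\subseteq N_j$ for every $j\in I$;
3. every pooled leading term that meets $I$ either contains $A$ or is contained in $A$.

A block describes an attempt to replace the thresholds in $I$ by functions of the thresholds in $A$. Terms that contain $A$ can absorb this change, and the other terms that meet $I$ constrain it. To count these constraints, define for any family $\mathcal A$ of nonempty subsets of $\mathbf J$

$$
\rho(\mathcal A)=\operatorname{rank}\{c_l:l\in\mathcal A\}+(M-1)\,\#\{k:c_l^k\ne0\text{ for some }l\in\mathcal A\},
$$

and set

$$
\sigma(I,A)=G\,\big[\rho(\{l:l\cap I\ne\emptyset\})-\rho(\{l:l\supseteq A\})\big].
$$

**Definition 4 (Rank Condition).** The rank condition holds if

$$
\sigma(I,A)>|I|\qquad\text{for every block }(I,A). \tag{2.2}
$$

The condition involves only $d$, $G$, $M$ and the sets $N_j$. It can be checked before seeing any data.

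## 3 Identifying the Thresholds with Unknown Distribution of Heterogeneity

### 3.1 Sufficiency of the Rank Condition

Call a set $\mathcal E\subset\mathcal P^0$ *negligible* if it is small in both of the following senses.

1. For every $r=0,1,\dots,\infty$, the set $\mathcal E\cap\mathcal P^r$ is meagre in $\mathcal P^r$.
2. There is a finite-dimensional space $\Theta$ of mass-preserving perturbations, polynomial in $v$, such that $\{\theta\in\Theta:p+\theta\in\mathcal E\}$ has Lebesgue measure zero for every $p\in\mathcal P^0$.

**Theorem 3.1 (Identification).** *Suppose the rank condition holds. There is a negligible set $\mathcal E$ such that, for every $p\notin\mathcal E$, every $\mathcal Z$ and every $Q$, the thresholds of $(p,Q)$ are identified on $\mathcal Z$.*

To see the idea, suppose that a second system of thresholds fits the data. Choose instrument values that form a large rectangular grid in that system. Equation (2.1) restricts the mixed differences of the data on this grid. For a generic distribution, these restrictions cannot outnumber the free coordinates that the grid points have in the true system. If the two systems differ, the true thresholds that depend on the largest number of alternative thresholds form blocks, and the count shows that one of these blocks violates (2.2).

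### 3.2 Necessity of the Rank Condition

**Theorem 3.2 (Non-Identification).** *Suppose the rank condition fails, and let $(p,Q)$ be any structure with $p\in\mathcal P^\infty$.*

*(a) Every point of an open dense subset of $\mathcal Z$ has a neighborhood on which the thresholds are not identified.*

*(b) If $\sigma(I,\mathbf J)<|I|$ for some block $(I,\mathbf J)$, the thresholds are not identified on $\mathcal Z$ itself, even when $Q(\mathcal Z)=(0,1)^J$.*

The two theorems show that (2.2) is necessary and sufficient for generic identification from every open set of instrument values.

### 3.3 Examples

Let $J_0=\#\{j:N_j=\mathbf J\}$ be the number of thresholds that may depend on all instruments.

**Example 1 (Number of Criteria Met).** Let $d(s)=1+\sum_js_j$. The identity $\sum_kd_k(s)x^{k-1}=\prod_j(1+(x-1)s_j)$ shows that $c_l$ is the coefficient vector of $(x-1)^{|l|}$. Hence every treatment has full rank and every nonempty set is a pooled leading term. All blocks have $A=\mathbf J$ and $\sigma=G(J-1)$, so the rank condition is

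$$
G(J-1)>J_0 .
$$

For $J\ge3$ it holds with one group if a single instrument enters only its own threshold, since then $J_0\le1$. It also holds with two groups and no exclusion restrictions.

The case $J=2$ is the two-way flows model of Lee and Salanié. It needs both of their exclusion restrictions when $G=1$, one of them when $G=2$, and neither when $G\ge3$. Three identical groups are no better than one, so an exceptional set in Theorem 3.1 cannot be avoided.

**Example 2 (Training Program).** The running example of Tian (2025) has

$$
d_1=s_2s_3,\quad d_2=(1-s_1)(s_2+s_3-2s_2s_3),\quad d_3=\prod_{j=1}^3(1-s_j),\quad d_4=s_1(1-s_2s_3).
$$

Here $c_{123}=(0,2,-1,-1)$, $c_{12}=c_{13}=-c_2=-c_3=(0,-1,1,0)$, $c_{23}=(1,-2,1,0)$ and $c_1=(0,0,-1,1)$. The pooled leading terms are $\mathbf J$ and the three pairs, so all blocks have $A=\mathbf J$. One finds $\sigma(\{1\},\mathbf J)=G$, and $\sigma(I,\mathbf J)=G(M+1)$ for every other $I$. Without exclusion restrictions, the condition holds exactly when $G\ge2$. With one group, it holds if $N_1=\{1\}$ and $M\ge2$.

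**Example 3 (Agreement).** Let the treatment be binary and record whether $s_1=s_2=s_3$. Neither treatment has full rank, and the pooled leading terms are the three pairs. The rank condition is $G(2M-1)>J_0$. An outcome with three values therefore identifies all three thresholds generically, with one group and no exclusion restrictions.

**Example 4 (Double Hurdle and Sequential Choice).** In the double hurdle model the treatment records $s_1s_2$, and $\sigma(I,\mathbf J)=0$ for every $I$. The rank condition holds only if $N_1=\{1\}$ and $N_2=\{2\}$. The sequential model has indicators $1-s_1$, $s_1(1-s_2)$ and $s_1s_2$. Its first threshold is revealed and $\sigma(\{2\},\mathbf J)=0$, so the condition is $N_2=\{2\}$. When these restrictions are absent, Theorem 3.2(b) applies for all $G$ and $M$.

**Remark.** Theorem 3.2 of Tian (2025) states that the single inequality $\operatorname{rank}\{c_l^k\}\ge J$ identifies the thresholds when the distribution of $V$ is known. Even in that case, subsets of thresholds must be examined. Let $D$ record $(s_1,s_2)$ and, when $s_1=s_2=1$, also $s_3s_4$. The rank is $4=J$. Yet with independent uniform $V_j$, the propensity scores depend on $(q_3,q_4)$ only through $q_3q_4$.

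## 4 Identification of Marginal Treatment Response

Since $V$ has no units, responses are indexed by the instrument value at which an individual is marginal. Define

$$
m_{kg}^l(z)=E[Y_k\mid V_l=Q_l(z),\,X=g].
$$

For $l=\mathbf J$ this is the marginal treatment response, and $m_{kg}^{\mathbf J}-m_{k'g}^{\mathbf J}$ is the marginal treatment effect. For a smaller leading term, it is the conditional marginal treatment response of Tian (2025).

**Theorem 4.1 (Marginal Treatment Response).**

*(a) Suppose the rank condition holds and $p\notin\mathcal E$. Let $(\tilde p,\tilde Q)$ be observationally equivalent to $(p,Q)$, with $\pi$ as in Definition 1. If $l$ is a leading term of treatment $k$, then so is $\pi(l)$, and*

$$
\tilde m_{kg}^{\pi(l)}(z)=m_{kg}^l(z)\qquad\text{for all }z\in\mathcal Z\text{ and all }g.
$$

*The same equality holds for the entire conditional distribution of $Y_k$. In particular, marginal treatment responses of full rank treatments, and marginal treatment effects between them, are point identified.*

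*(b) Suppose the rank condition fails, $M\ge2$, and $k\ne k'$ have full rank. Fix a group $g$. For $p$ outside a meagre subset of $\mathcal P^\infty$ and for every $Q$, each $z^0$ in an open dense subset of $\mathcal Z$ has a neighborhood with the following property. Given the data on that neighborhood, the identified sets of $m_{kg}^{\mathbf J}(z^0)$ and of $m_{kg}^{\mathbf J}(z^0)-m_{k'g}^{\mathbf J}(z^0)$ each contain an open interval around the true value.*

Part (b) shows that a failure of the rank condition changes the causal parameters themselves. It cannot be dismissed as a choice of normalization.

## 5 Policy Relevant Treatment Effects

Theorem 3.1 identifies the columns of $\nabla Q(z)^{-1}$ up to scale and order. Column $j$ is the direction in which the instruments move threshold $j$ alone. The data therefore reveal how to combine the available instruments into threshold-specific ones, which is what is needed to evaluate a small change in one criterion.

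Tian (2025) also considers policies that replace the rule $d$ by a new rule $d'$, under a full support assumption. Call a *symmetry* of $d$ a map that permutes the coordinates, replaces some $s_j$ by $1-s_j$, and leaves $d$ unchanged. Applying a symmetry to both $V$ and $Q$ changes nobody's treatment.

**Corollary 5.1 (Change of Rule).** *Suppose the rank condition holds, $p\notin\mathcal E$, and it is maintained that the thresholds map $\mathcal Z$ one-to-one onto $(0,1)^J$. Up to a single symmetry of $d$, the following are point identified:*

1. *the normalized thresholds $\Pr(V_j<Q_j(z)\mid X=g)$;*
2. *the distribution of outcomes under any policy $(d',Q')$ such that every term of $d'_k$ is contained in a term of $d_k$, for each $k$, with the new thresholds specified as quantiles of the $V_j$.*

If all treatments have full rank, as in Example 1, this covers every new rule $d'$.

## 6 Conclusion

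Whether local variation in the instruments generically identifies a hyper-rectangle model is decided by finitely many rank inequalities. They show how groups, outcomes and exclusion restrictions substitute for one another, and when no substitution is possible.

The analysis takes the rule as known and requires a density for $V$, so it does not cover representations in which some $V_j$ is a function of the others. Outside the case of Theorem 3.2(b), large support might restore identification when the rank condition fails. That question, non-transitive exclusion patterns and estimation are left open.

## A Proofs

For a family $\mathcal A$ of nonempty sets, let $W(\mathcal A)=\sum_{l\in\mathcal A}C_lH$. Write

$$
W_A=W(\{l:l\supseteq A\}),\qquad W_j=W_{\{j\}},\qquad U_I=W(\{l:l\cap I\ne\emptyset\}).
$$

The operator $\partial_A$ differentiates once in each coordinate of $A$. A *mixed difference in $A$* takes one finite difference in each coordinate of $A$. By (2.1), every mixed difference of $\mu_p$ in $A$ lies in $W_A$.

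**Lemma A.1.** *Say that $\mathcal A$ involves $k$ if $c_l^k\neq0$ for some $l\in\mathcal A$.*

*(a) $W(\mathcal A)$ consists of the arrays $h$ such that $h_{kg}=0$ whenever $k$ is not involved, and $(\int h_{kg}\,dy)_k\in\operatorname{span}\{c_l:l\in\mathcal A\}$ for each $g$. For finite $\mathcal Y$, its dimension is $G\rho(\mathcal A)$.*

*(b) $C_lH\subseteq W(\mathcal A)$ if and only if $c_l\in\operatorname{span}\{c_{l'}:l'\in\mathcal A\}$.*

*(c) There are bounded linear maps $L_l:W(\mathcal A)\to H$ with $\sum_{l\in\mathcal A}C_lL_l=\mathrm{id}$.*

*Proof.* The space $H$ is the direct sum of the arrays that are constant in $(y,k)$ and the arrays whose entries all integrate to zero. On the first summand, the maps $C_l$ generate one copy of $\operatorname{span}\{c_l\}$ for each group. On the second, they generate all zero-integral arrays supported on involved treatments. This gives (a), and (b) follows. For (c), use a matrix right inverse on the first part. On the second, choose for each involved $k$ one $l$ with $c_l^k\ne0$ and divide by $c_l^k$. ∎

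**Lemma A.2 (Counting).** *Let $\mathcal Y$ be finite. There is a negligible set $\mathcal E$, a countable union of closed subsets of $\mathcal P^0$, such that the following holds for every $p\notin\mathcal E$.*

*Let $\phi$ be a $C^1$ map from an open box in $\mathbb R^J$ to $(0,1)^J$. Suppose $\partial_i\phi_j$ is nowhere zero for $i\in B_j$ and identically zero for $i\notin B_j$. For nonempty $A$, put*

$$
B_l=\bigcup_{j\in l}B_j,\qquad I_A=\{j:B_j\supseteq A\},\qquad K_A=W(\{l:B_l\supseteq A\}).
$$

*If all mixed differences of $\mu_p\circ\phi$ in $A$ lie in $W_{A'}$ for some nonempty $A'$, then*

$$
\dim K_A\le\dim W_{A'}+|I_A|. \tag{A.1}
$$

*Proof.* **Step 1: perturbations.** Let $n=(J+1)^2$. Let $\Theta$ consist of the functions $\partial_{\mathbf J}\Gamma$, where $\Gamma$ is an $H$-valued polynomial of degree at most $J+2^Jn^J$ that is divisible by $v_1\cdots v_J$ and vanishes at $(1,\dots,1)$. Adding $\partial_{\mathbf J}\Gamma$ to $p$ preserves total mass and adds $\Gamma(q_l,1)$ to $F_l(q_l)$, where the coordinates outside $l$ are set to one.

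Distinct pairs $(l,q_l)$ with $q_l\in(0,1)^l$ give distinct points $(q_l,1)$ of $(0,1]^J$. By polynomial interpolation, the changes in $F_l(q_l)$ can be prescribed arbitrarily in $H$ at up to $n^J$ points for each nonempty $l$, simultaneously for all such $l$.

**Step 2: the exceptional set.** Fix one of the finitely many choices of $(B_j)$, $A$ and $A'$ that violate (A.1). Let $a=|A|$ and $[n]=\{1,\dots,n\}$. A *configuration* is a list $u$ of injective maps $u_j:[n]^{B_j\cap A}\to(0,1)$, $j\in\mathbf J$. When $B_j\cap A$ is empty, $u_j$ is a single number. Configurations form an open subset of $\mathbb R^m$, where

$$
m=\sum_jn^{|B_j\cap A|}\le|I_A|n^a+Jn^{a-1}.
$$

For $\alpha\in[n]^A$, let $q(\alpha)=(u_j(\alpha_{B_j\cap A}))_{j\in\mathbf J}$. Let $\Psi(p,u)$ be the list of the $(n-1)^a$ mixed differences of $\alpha\mapsto\mu_p(q(\alpha))$ over the cells of the grid $[n]^A$, each taken modulo $W_{A'}$. This map extends linearly to signed $p$ and is $C^1$ in $u$. Define $\mathcal E$ as the union, over all violating choices, of the sets

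$$
\{p\in\mathcal P^0:\Psi(p,u)=0\text{ for some configuration }u\}.
$$

**Step 3: $\mathcal E$ is negligible.** If $B_l\supseteq A$, the map $\alpha\mapsto q_l(\alpha)$ is injective. Apply Step 1 with arbitrary changes for these $l$ and zero changes for all other $l$. This produces any prescribed $K_A$-valued change in $(\mu_p(q(\alpha)))_\alpha$. Taking mixed differences maps $K_A^{[n]^A}$ onto $K_A^{[n-1]^A}$. Since (A.1) is violated, the image of $K_A$ modulo $W_{A'}$ has dimension at least $|I_A|+1$. Hence, at every $u$, the derivative of $\Psi(p+\theta,u)$ in $\theta$ has rank at least

$$
(|I_A|+1)(n-1)^a\ge(|I_A|+1)(n^a-an^{a-1})>|I_A|n^a+Jn^{a-1}\ge m .
$$

The strict inequality uses $n>(J+1)J+J$.

Fix $p$, and apply the implicit function theorem to $m+1$ suitably chosen components of $\Psi$. The set of zeros $(\theta,u)$ lies locally in a $C^1$ manifold of dimension $\dim\Theta-1$. Countably many such manifolds cover it, so its projection on $\Theta$ is Lebesgue null.

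Exhausting the configurations by compact sets expresses $\mathcal E$ as a countable union of closed sets. None of them has interior in $\mathcal P^r$, because such a set would contain $p+\theta$ for some $p$ and all small $\theta$. So $\mathcal E$ is negligible.

**Step 4: conclusion.** Suppose $\phi$ satisfies the hypotheses and (A.1) fails. Fix the coordinates outside $A$. For each $i\in A$, draw $n$ values of coordinate $i$ independently and uniformly from the side of the box. If two grid indices differ in a coordinate $i\in B_j\cap A$, the corresponding values of $\phi_j$ differ almost surely, because $\phi_j$ is strictly monotone in coordinate $i$. So some grid is mapped by $\phi$ to a configuration $u$. The hypothesis gives $\Psi(p,u)=0$, and hence $p\in\mathcal E$. ∎

***Proof of Theorem 3.1.*** First let $\mathcal Y$ be finite. Take $p\notin\mathcal E$ and an observationally equivalent $(\tilde p,\tilde Q)$. The matrices whose $(j,i)$ entry vanishes for $i\notin N_j$ form an algebra containing the identity, so this pattern is preserved by products and inverses. In particular, $\nabla Q\,(\nabla\tilde Q)^{-1}$ has this pattern.

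**Step 1: relabeling.** Any nonempty open subset of $\mathcal Z$ contains a smaller one that $\tilde Q$ maps diffeomorphically onto a box on which each partial derivative of $\phi=Q\circ\tilde Q^{-1}$ is either identically zero or nowhere zero. Since $\det\nabla\phi\ne0$, there is a permutation $\pi$ with $\partial\phi_j/\partial\tilde q_{\pi(j)}\ne0$ for all $j$. For $i\in N_j$ we have $\pi(i)\in N_i\subseteq N_j$, so $\pi(N_j)=N_j$.

Use the coordinates $w_i=\tilde q_{\pi(i)}$ and let $B_j=\{i:\partial\phi_j/\partial w_i\ne0\}$. Then

$$
j\in B_j\subseteq N_j .
$$

If $j$ is revealed, $\Pr(S_j=1\mid Z,X=1)$ is the same in both structures. It is a strictly increasing function of $Q_j$ and also a function of $\tilde Q_j$, so $|B_j|=1$.

Since $\mu_p\circ\phi=\mu_{\tilde p}$, its mixed differences in the coordinates $w_A$ lie in $W_{\pi(A)}$. Also $W_A\subseteq K_A$, because $l\subseteq B_l$. Lemma A.2 gives

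$$
\dim W_A\le\dim K_A\le\dim W_{\pi(A)}+|I_A|. \tag{A.2}
$$

Because $\pi$ permutes the sets of any given size $a\geq 1$,

$$
\sum_{|A|=a}\dim W_{\pi(A)}=\sum_{|A|=a}\dim W_A . \tag{A.3}
$$

**Step 2: finding a block.** Let $b=\max_j|B_j|$ and suppose $b\ge2$. If $|A|>b$, then $I_A$ is empty. So (A.2) and (A.3) force

$$
K_A=W_A\qquad\text{whenever }|A|>b. \tag{A.4}
$$

Now let $|A|=b$ and $I_A\ne\emptyset$. Each $j\in I_A$ has $B_j=A$. Hence $j\in A\subseteq N_j$, and $j$ is not revealed.

Let $l$ be a pooled leading term that meets $I_A$ and is not contained in $A$. Then $B_l\supseteq A\cup l$ has more than $b$ elements, and (A.4) gives $C_lH\subseteq K_{B_l}=W_{B_l}$. If $B_l$ were strictly larger than $l$, Lemma A.1(b) would contradict Definition 2. So $l=B_l\supseteq A$. This proves that $(I_A,A)$ is a block.

**Step 3: contradiction.** For such $A$ we have $U_{I_A}\subseteq K_A$. The rank condition and Lemma A.1(a) give $\dim K_A>\dim W_A+|I_A|$. By (A.2), $\dim W_{\pi(A)}>\dim W_A$. For every other set $A$ of size $b$, (A.2) gives $\dim W_{\pi(A)}\ge\dim W_A$. At least one set is of the first kind, which contradicts (A.3). Therefore $b=1$.

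We have shown that $\nabla Q\,(\nabla\tilde Q)^{-1}$ has exactly one nonzero entry per row on a dense subset of $\mathcal Z$. By continuity and invertibility this holds everywhere. The positions of these entries are locally constant, and hence constant on the connected set $\mathcal Z$. This is Definition 1.

**Step 4: continuous outcomes.** If $\mathcal Y$ is an interval, divide it into $J+2$ subintervals and record only the subinterval containing $Y$. This coarsening preserves observational equivalence and the rank condition. Let $\mathcal E$ be the preimage of the exceptional set of the coarsened model. It is a countable union of closed sets. Lift $\Theta$ by spreading the perturbation for each subinterval according to a fixed continuous density supported there. The measure-zero property is inherited, and meagreness follows as in Step 3 of Lemma A.2. ∎

**Lemma A.3 (Realization).** *Let $p\in\mathcal P^\infty$ and let $R\subset(0,1)^J$ be a closed box. For each nonempty $l$, let $\delta_l^t(q_l)\in W_l$ be smooth in $(t,q_l)$ near $\{0\}\times R_l$, with $\delta_l^0=0$. Then for small $|t|$ there is $p^t\in\mathcal P^\infty$ with*

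$$
\mu_{p^t}=\mu_p+\sum_l\delta_l^t\quad\text{on }R,
$$

*and $p^t\to p$ as $t\to0$.*

*Proof.* By Lemma A.1(c) and linearity, it suffices to produce a single term $C_l\gamma^t(q_l)$ with $\gamma^t$ valued in $H$. Let $\chi$ be a smooth cutoff equal to one on $R_l$, with compact support inside $(0,1)^l$ and inside the domain of $\gamma^t$. For $j\notin l$, let $\beta_j$ be smooth, zero on $[0,\max R_j]$, and satisfy $\beta_j(1)=1$. Put

$$
\Gamma^t(v)=\chi(v_l)\gamma^t(v_l)\prod_{j\notin l}\beta_j(v_j),\qquad p^t=p+\partial_{\mathbf J}\Gamma^t .
$$

The function $\Gamma^t$ vanishes when any coordinate is zero, so $F_{l'}(q_{l'})$ changes by $\Gamma^t(q_{l'},1)$. If $l'\not\supseteq l$, this is zero because of $\chi$. In particular, total mass is unchanged. For $q\in R$, the change is zero if $l'\supsetneq l$ because of the $\beta_j$, and it equals $\gamma^t(q_l)$ if $l'=l$. Finally, $p$ is bounded away from zero, so $p^t$ is positive for small $|t|$. ∎

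The next lemma uses the fact that treatment indicators are binary. It is what makes the boundary case $\sigma(I,A)=|I|$ a case of non-identification.

**Lemma A.4.** *Let $(I,A)$ be a block and let $j\in I$ satisfy $\dim(W_j/W_A)=1$. Then $W_j\subseteq W_i$ for some $i\in A\setminus\{j\}$.*

*Proof.* Suppose first that some $l\supsetneq\{j\}$ has $C_lH\not\subseteq W_A$, and take a maximal such $l$. By Lemma A.1(b) it is a pooled leading term. It does not contain $A$, so it is contained in $A$. Thus $W_A\subsetneq W_l\subseteq W_j$, which forces $W_j=W_l\subseteq W_i$ for any $i\in l\setminus\{j\}$.

Otherwise, $C_lH\subseteq W_A$ for all $l\supsetneq\{j\}$. Fix any $i\in A\setminus\{j\}$ and let $\mathcal R=\operatorname{span}\{c_l:l\ni i\}$. Then $c_l\in\mathcal R$ for all $l\supsetneq\{j\}$, so it suffices to show $c_{\{j\}}\in\mathcal R$.

If this fails, choose $\lambda\in\mathbb R^T$ orthogonal to $\mathcal R$ but not to $c_{\{j\}}$. The function $s\mapsto\lambda_{d(s)}$ depends on $s_j$ and not on $s_i$. The indicator of one of its level sets has the same two properties. Write this indicator as $\lambda'_{d(s)}$ with $\lambda'\in\{0,1\}^T$. Since it does not depend on $s_i$, the vector $\lambda'$ is orthogonal to $\mathcal R$, and hence to $c_l$ for every $l\supsetneq\{j\}$.

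The indicator is therefore a nonzero multiple of $s_j$ plus a function of the other coordinates. A function of this form with values in $\{0,1\}$ equals $s_j$ or $1-s_j$. So $j$ is revealed, contrary to Definition 3. ∎

***Proof of Theorem 3.2.*** Let $(I,A)$ be a block with $\sigma(I,A)\le|I|$. Then $\dim(U_I/W_A)=\sigma(I,A)$. For finite $\mathcal Y$ this is Lemma A.1(a). For an interval, $M-1>J$ forces the two families in the definition of $\sigma$ to involve the same treatments, and the description in Lemma A.1(a) again gives the equality. A bar will denote reduction modulo $W_A$.

**Step 1: decomposition.** By downward induction, each $c_l$ with $l\neq\emptyset$ is a linear combination of the $c_{l'}$ for pooled leading terms $l'\supseteq l$. By Lemma A.1, $\mu_p$ is therefore a constant plus a sum over pooled leading terms of smooth functions $\nu_l(q_l)\in W_l$. Property 3 of a block lets us group these as

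$$
\mu_p(q)=\mu^0(q_{\mathbf J\setminus I})+\sum_{l\supseteq A}\nu_l(q_l)+\eta(q_A),\qquad\eta(q_A)\in U_I . \tag{A.5}
$$

Let $\Lambda(q):\mathbb R^I\to U_I/W_A$ be the derivative of $\bar\mu_p$ with respect to $q_I$. It equals the derivative of $\bar\eta$, so it depends only on $q_A$. Its rank is locally constant on an open dense set. Since $Q$ is a local diffeomorphism, the preimage of that set is open and dense in $\mathcal Z$. Fix $z^0$ in the preimage and put $q^0=Q(z^0)$.

**Step 2: a direction of deformation.** I claim that there are $i\in A$, $j\in I\setminus\{i\}$, $e\in W_i\cap U_I$ and a smooth field $\zeta(q_A)\in\mathbb R^I$ near $q^0$ such that

$$
\Lambda\zeta=\bar e,\qquad\zeta_j(q^0)\ne0. \tag{A.6}
$$

If $\Lambda(q^0)$ has a nontrivial kernel, take $e=0$ and let $\zeta$ be the orthogonal projection onto $\ker\Lambda$ of a fixed nonzero element of $\ker\Lambda(q^0)$. Choose $j$ with $\zeta_j(q^0)\ne0$ and any $i\in A\setminus\{j\}$.

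Otherwise $\Lambda$ is invertible near $q^0$, since its target has dimension at most $|I|$. In this case set $\zeta=\Lambda^{-1}\bar e$, with $e$ chosen as follows. Pick $j_0\in I$. The vector $\partial_{j_0}\mu_p(q^0)$ lies in $W_{j_0}$ and is nonzero modulo $W_A$.

- If $\dim(W_{j_0}/W_A)\ge2$, take $i=j_0$ and choose $e\in W_{j_0}$ that is not a multiple of this vector modulo $W_A$. Then $\zeta(q^0)$ has a nonzero component $j\ne j_0$.
- If $\dim(W_{j_0}/W_A)=1$, take $j=j_0$, $e=\partial_{j_0}\mu_p(q^0)$, and $i$ from Lemma A.4. Then $\zeta_j(q^0)=1$.

**Step 3: the equivalent structure.** Extend $\zeta$ by zero components outside $I$, let $\Phi_s$ be its local flow, and define

$$
\psi_t(q)=\Phi_{t(q_i-q_i^0)}(q).
$$

For small $|t|$, this is a diffeomorphism near $q^0$ that fixes $q^0$. It changes only $q_I$, by an amount that depends only on $q_A$. By (A.6), $\bar\eta\circ\Phi_s=\bar\eta+s\bar e$. Thus (A.5) gives

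$$
\mu_p\circ\psi_t-\mu_p=\sum_{l\supseteq A}(\nu_l\circ\psi_t-\nu_l)+t(q_i-q_i^0)e+\big[\eta\circ\psi_t-\eta-t(q_i-q_i^0)e\big].
$$

Each term of the sum is a $W_l$-valued function of $q_l$. The next term is a $W_i$-valued function of $q_i$. The bracket is a $W_A$-valued function of $q_A$. Lemma A.3 provides $p^t\in\mathcal P^\infty$ with $\mu_{p^t}=\mu_p\circ\psi_t$ on a fixed box around $q^0$.

Set $Q^t=\psi_t^{-1}\circ Q$. For all small $|t|$, the structure $(p^t,Q^t)$ is observationally equivalent to $(p,Q)$ on a fixed neighborhood of $z^0$. It satisfies Assumption 4, because $A\subseteq N_{j'}$ for every $j'\in I$ and so $\nabla\psi_t$ has the permitted zero pattern. Row $j$ of

$$
\nabla Q(z^0)\,\nabla Q^t(z^0)^{-1}=\nabla\psi_t(q^0)
$$

has the entry $1$ in column $j$ and $t\zeta_j(q^0)$ in column $i$. For $t\ne0$ this violates Definition 1, which proves (a).

**Step 4: part (b).** Here $A=\mathbf J$, $\Lambda$ has a nontrivial kernel, and $e=0$. Let $\psi_t$ instead be the flow of $\chi(q)(q_i-q_i^0)\zeta(q)$, where $\chi$ is a cutoff with small support that equals one near $q^0$. This flow is a diffeomorphism of the whole cube and preserves $\bar\mu_p$.

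By Lemma A.1(c), $\mu_p\circ\psi_t-\mu_p=C_{\mathbf J}\Gamma^t$ for a smooth $H$-valued $\Gamma^t$ with compact support in the open cube and $\Gamma^0=0$. For small $|t|$, the density $p^t=p+\partial_{\mathbf J}\Gamma^t$ satisfies $\mu_{p^t}=\mu_p\circ\psi_t$ everywhere. So $(p^t,\psi_t^{-1}\circ Q)$ is observationally equivalent to $(p,Q)$ on all of $\mathcal Z$. To first order in $t$, the matrix $\nabla\psi_t(q^0)$ is the same as in Step 3, and the conclusion follows. ∎

***Proof of Theorem 4.1.*** (a) Let $p_{kg}^l$ denote the density of $(Y_k,V_l)$ in group $g$. If $l$ is a leading term of $k$, differentiating (2.1) as in Lee and Salanié (2018) gives

$$
\partial_l(\mu_p)_{kg}(q)=c_l^k\,p_{kg}^l(\cdot,q_l)\ne0. \tag{A.7}
$$

By Theorem 3.1, locally $Q_j=\tau_j(\tilde Q_{\pi(j)})$ with $\tau_j'\ne0$. Hence

$$
\partial_{\pi(l)}(\mu_{\tilde p})_{kg}(\tilde Q(z))=\Big(\prod_{j\in l}\tau_j'\Big)\,c_l^k\,p_{kg}^l(\cdot,Q_l(z)). \tag{A.8}
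$$

This is nonzero, so $\pi(l)$ is contained in a term of $k$. Thus $\pi$ maps the finite family of subsets of terms of $k$ into itself, and therefore onto itself. It follows that $\pi$ permutes the maximal members of that family, which are the leading terms.

Now apply (A.7) to $\tilde p$ and $\pi(l)$. By (A.8), $\tilde p_{kg}^{\pi(l)}(\cdot,\tilde Q_{\pi(l)}(z))$ and $p_{kg}^l(\cdot,Q_l(z))$ are proportional as functions of $y$. They therefore define the same conditional distribution.

(b) Use the structures $(p^t,Q^t)$ from Step 3 of the previous proof. They satisfy $Q^t(z^0)=q^0$. By (A.7), their marginal treatment response at $z^0$ is

$$
m_k(t)=\frac{\partial_{\mathbf J}\big[\int y\,(\mu_p\circ\psi_t)_{kg}\,dy\big](q^0)}{\partial_{\mathbf J}\big[\int(\mu_p\circ\psi_t)_{kg}\,dy\big](q^0)}, \tag{A.9}
$$

and similarly for $k'$. It suffices to show that generically

$$
m_k'(0)\ne0\quad\text{and}\quad m_k'(0)\ne m_{k'}'(0). \tag{A.10}
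$$

The rank of $\Lambda$ is locally constant on an open dense set of pairs $(p,q^0)\in\mathcal P^\infty\times(0,1)^J$. Near any such pair we may keep $i$, $j$ and $e$ fixed and take $\zeta$ to be the fixed smooth function of $\Lambda$ given in Step 2. On that neighborhood both derivatives in (A.10) are continuous in $(p,q^0)$, so (A.10) is an open condition.

To show that it is dense, take an array $h$ whose only nonzero entry is $h_{kg}$, with $\int h_{kg}\,dy=0$ and $\int y\,h_{kg}\,dy=1$. This is possible because $M\ge2$, and $h\in W_{\mathbf J}$ because $k$ has full rank. Write $x=q-q^0$ and

$$
\gamma(q)=x_j^2\prod_{i'\ne i,j}x_{i'} .
$$

By Lemma A.3, an arbitrarily small change in $p$ adds $\epsilon\gamma h$ to $\mu_p$ near $q^0$. Since $h\in W_{\mathbf J}\subseteq W_A$, this leaves $\Lambda$, $\zeta$ and $\psi_t$ unchanged there. It also leaves $m_{k'}(t)$ and the denominator of (A.9) unchanged.

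The numerator changes by $\epsilon\,\partial_{\mathbf J}(\gamma\circ\psi_t)(q^0)$. Because $\gamma$ is homogeneous of degree $J$ in $x$, this derivative is the coefficient of $x_1\cdots x_J$ in

$$
\big(x_j+tx_i\zeta_j(q^0)\big)^2\prod_{i'\ne i,j}\big(x_{i'}+tx_i\zeta_{i'}(q^0)\big),
$$

which is $2t\zeta_j(q^0)$. So $m_k'(0)$ changes by a nonzero multiple of $\epsilon$, and (A.10) holds for all small $\epsilon\ne0$.

We obtain an open dense set $\mathcal O$ of pairs $(p,q^0)$ at which some deformation satisfies (A.10). For each open box in $(0,1)^J$ with rational vertices, the set of $p$ such that $(p,q^0)\in\mathcal O$ for some $q^0$ in the box is open and dense. For $p$ in the intersection of these countably many sets, $\{q^0:(p,q^0)\in\mathcal O\}$ is open and dense. So is its preimage under any $Q$. ∎

***Proof of Corollary 5.1.*** For an observationally equivalent structure, $\phi=Q\circ\tilde Q^{-1}$ is a diffeomorphism of the open cube. By Theorem 3.1, $\phi_j(\tilde q)=\tau_j(\tilde q_{\pi(j)})$ for monotone bijections $\tau_j$ of $(0,1)$. The identity $\mu_p\circ\phi=\mu_{\tilde p}$ extends to the closed cube by continuity.

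When the thresholds are at a vertex $s$, almost everyone receives treatment $d(s)$. Hence the action of $\phi$ on vertices is a symmetry of $d$. After applying this symmetry to $(\tilde V,\tilde Q)$, we may assume that $\pi$ is the identity and each $\tau_j$ is increasing.

Since $F_l$ vanishes when one of its arguments is zero, inclusion–exclusion in (2.1) gives

$$
C_lF_l(q_l)=\sum_{l'\subseteq l}(-1)^{|l\setminus l'|}\mu_p(q_{l'},0).
$$

It follows that

$$
(\tilde F_l)_{kg}(\tilde q_l)=(F_l)_{kg}\big((\tau_j(\tilde q_j))_{j\in l}\big) \tag{A.11}
$$

for every term $l$ of treatment $k$. Setting coordinates equal to one extends (A.11) to all subsets of such terms.

Each $j$ belongs to a term of some treatment. Taking $l=\{j\}$ and integrating over $y$ shows that $\tau_j$ maps each quantile of $\tilde V_j$ to the same quantile of $V_j$, in every group. This proves the first claim. Under the new policy, the distribution of outcomes is given by (2.1) with the coefficients of $d'$. That expression uses only the entries covered by (A.11), evaluated at matching quantiles. This proves the second claim. ∎
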